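# Exact and Instance-Optimal Sample Amplification for Gaussian Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample amplification asks how closely $n$ independent observations from an unknown distribution can be made to imitate $n+m$ observations. For Gaussian means, the optimal total variation error is known exactly when the mean is unrestricted, and up to constant factors in some structured cases. We find its exact asymptotic value for every permutation-invariant set of means whose coordinates are not too dispersed. The value is $2\Phi(h\sqrt v/4)-1$, where $h=m/(n+m)$ and $v$ is a Bayes risk for denoising with a unit penalty on the derivative of the denoiser. One amplifier attains this value at all such means simultaneously, and so matches an oracle that knows the mean up to a permutation of its coordinates. It is a deterministic flow whose drift is learned by online least squares. We also obtain the sharp constants for sparse means, Sobolev ellipsoids and nonparametric regression.

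## 1. Introduction

Generative models are widely used to enlarge data sets. Synthetic observations add no information about the unknown distribution, yet a data set that contains them may be almost indistinguishable from a real one of the same size. Axelrod, Garg, Sharan and Valiant (2020) formalized this as *sample amplification*. An amplifier receives $n$ independent draws from an unknown $P$ and returns $n+m$ points. Its error is the total variation distance between their joint law and $P^{\otimes(n+m)}$.

Amplification can be much easier than learning. For a Gaussian distribution on $\mathbb R^d$ with unknown mean, one can add of order $n/\sqrt d$ points, even when $n\ll d$. Axelrod et al. (2024) identified the optimal error with Le Cam's deficiency between two sample sizes, and computed it exactly for an unrestricted Gaussian mean. For structured families, such as sparse means, they determined the number of additional points up to constant factors.

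These results leave two questions. First, what is the exact error for a structured family? The unrestricted case is translation invariant, while sparsity and smoothness classes are not. Second, must the amplifier know the structure? Axelrod et al. (2020) asked, for discrete distributions, whether one amplifier can do nearly as well on every distribution as an oracle that knows the distribution up to relabeling. The same question arises in their Gaussian model, with the oracle knowing the mean up to a permutation.

We answer both questions for Gaussian means. Our contributions are the following.

- We introduce a penalized Bayes risk that determines the amplification error, including its constant. No convexity of the parameter set is needed.
- We construct an amplifier that attains this error with no knowledge of the mean. It moves the sample mean along a learned drift. The optimal drift is a smoothed version of the one used in probability flow samplers.
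- We prove a matching nonasymptotic lower bound for all randomized amplifiers, even those that know the mean up to a permutation.
- We compute the sharp constants for sparse means and Sobolev ellipsoids. The first is governed by the minimax estimation risk at sample size $n$, and the second by the minimax risk at sample size $n/2$.

Section 2 defines the problem and the penalized risk. Section 3 analyzes flow-based amplifiers, and Section 4 shows how to estimate their drift. Section 5 states the main results, which Section 6 applies to examples. Sections 7 and 8 discuss related work and remaining questions. The proofs are in the Appendix.

## 2. Sample amplification and the penalized Bayes risk

### 2.1 Definitions

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\Gamma(x)=2\Phi(x/4)-1 .$$

**Definition 1 (Amplification error).** For $\mathcal M\subseteq\mathbb R^d$, let
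$$\varepsilon(\mathcal M;n,m)=\inf_T\sup_{\mu\in\mathcal M}\mathrm{TV}\big(N(\mu,I)^{\otimes n}T,\ N(\mu,I)^{\otimes(n+m)}\big),$$
where the infimum is over Markov kernels.

Put $\theta=\sqrt n\mu$ and $h=m/(n+m)$. The sample mean is sufficient for both sample sizes. After multiplication by $\sqrt n$, its law is $N(\theta,I)$ for the input and $N(\theta,(1-h)I)$ for the target. Hence
$$\varepsilon(\mathcal M;n,m)=\inf_T\sup_{\theta\in\sqrt n\mathcal M}\mathrm{err}(T,\theta),\qquad \mathrm{err}(T,\theta):=\mathrm{TV}\big(N(\theta,I)T,\ N(\theta,(1-h)I)\big).\tag{2.1}$$
An output $Y'$ of the reduced problem gives the data set $Y'/\sqrt n+\xi_i-\bar\xi$, $i\le n+m$, where the $\xi_i$ are independent standard normal vectors.

The right side of (2.1) is nondecreasing in $h$, because noise can be added to the output. Until Section 6 we assume $0<h\le1/2$. We write
$$L=10\sqrt{\log(d/h)},$$
so that $L\ge8$. The letter $C$ denotes absolute constants, except that in the examples it may depend on the fixed parameters of the class.

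**Definition 2 (Penalized Bayes risk).** Let $G$ be a probability measure on $\mathbb R$. Let $Y=\vartheta+Z$, where $\vartheta\sim G$ and $Z\sim N(0,1)$ are independent. For locally absolutely continuous $g$, define
$$J_G(g)=\mathbb E(g(Y)-\vartheta)^2+\mathbb E\,g'(Y)^2,\qquad V(G)=\inf_gJ_G(g).$$

Thus $V(G)$ is at least the ordinary Bayes risk. The choice $g(y)=y$ gives $V(G)\le2$.

**Definition 3 (Risk and dispersion of a vector).** Fix a partition of $\{1,\dots,d\}$ into blocks. For a block $B$, let $G_B$ be the empirical distribution of $(\theta_j)_{j\in B}$. Define
$$v(\theta)=\sum_B|B|\,V(G_B),\qquad r(\theta)=\sum_Br_B,\qquad r_B=\#\{\lfloor\theta_j\rfloor:j\in B\}.$$
The *orbit* $\mathcal O(\theta)$ consists of the vectors obtained by permuting the coordinates of $\theta$ within blocks.

The basic case has a single block. Several blocks will be needed for smoothness classes.

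### 2.2 Basic properties

Let $\rho=G*\varphi$, and let $s=\rho'/\rho$ be its score. By Tweedie's formula, the posterior mean is $\eta(y)=\mathbb E[\vartheta\mid Y=y]=y+s(y)$, and $\eta'(y)=\mathrm{Var}(\vartheta\mid Y=y)\ge0$. Put $\ell(y)=(1+\log(1/\rho(y)))^{1/2}$.

**Lemma 2.1 (Optimal denoiser).** *Suppose $G$ has finite support. Then $J_G$ has a unique minimizer $f$. It is smooth and bounded, and*
$$f''+sf'=f-\eta.\tag{2.2}$$
*Moreover:*

*(i) $J_G(g)=V(G)+\int[(g-f)^2+(g'-f')^2]\rho$ for every $g$.*

*(ii) $f'\ge0$ and $\mathbb Ef'(Y)=V(G)/2$.*

*(iii) $|s(y)|\le\sqrt2\,\ell(y)$, $|f(y)-y|\le31\ell(y)$ and $f'(y)\le C\ell(y)^2$ for all $y$.*

*(iv) The function $\psi(t,y)=(y-t)(f(y)-t)-f'(y)$ satisfies*
$$\partial_y\psi(t,y)=(1+f'(y))(\eta(y)-t).\tag{2.3}$$

Identity (2.3) connects our upper and lower bounds. The factor $\eta(y)-t$ is the marginal score of $Y$ minus its conditional score given $\vartheta=t$. It appears with a positive weight.

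**Lemma 2.2.** *We have $V(N(0,\tau^2))=2\tau^2/(2+\tau^2)$. If $G_k\to G$ weakly, then $\liminf_kV(G_k)\ge V(G)$.*

## 3. Flow-based amplifiers

Let $Y=\theta+Z$ with $Z\sim N(0,I_d)$. The path $Y_t=\theta+\sqrt{1-t}\,Z$, $0\le t\le h$, joins the input law to the target law. It ends at $Y+(1-\sqrt{1-h})(\theta-Y)$. We replace the unknown direction $\theta-Y$ by an estimate.

**Definition 4 (Triangular flow).** Let $w_j:\mathbb R\to\mathbb R$ be Lipschitz functions, where $w_j$ may depend measurably on $Y_1,\dots,Y_{j-1}$. The flow with drifts $(w_j)$ returns
$$Y_j'=Y_j+(1-\sqrt{1-h})\,w_j(Y_j),\qquad j=1,\dots,d.\tag{3.1}$$
With $f_j(y)=y+w_j(y)$, its cumulative risk is $\mathcal R=\sum_jR_j$, where
$$R_j=\mathbb E\big[(f_j(Y_j)-\theta_j)^2+f_j'(Y_j)^2\mid Y_1,\dots,Y_{j-1}\big].$$

Limits are taken along arbitrary sequences of problems, in which $d$, $h$, $\theta$ and the partition may all vary.

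**Theorem 3.1 (Error of a flow).** *Suppose $hL^4\to0$ and $|w_j|+|w_j'|\le CL^3$ for all $j$. Let $T$ be the flow (3.1), and fix $x\ge0$. If $\mathbb P(h^2\mathcal R\le x^2)\to1$, then $\limsup\mathrm{err}(T,\theta)\le\Gamma(x)$. If $h^2\mathcal R\to x^2$ in probability, then $\mathrm{err}(T,\theta)\to\Gamma(x)$.*

A fixed denoiser $g$, used throughout a block $B$, contributes $|B|J_{G_B}(g)$ to $\mathcal R$. This explains Definition 2. The usual probability flow uses the posterior mean $\eta$, which does not minimize $J_G$ in general. For example, $G=N(0,1)$ gives $J_G(\eta)=3/4$ and $V(G)=2/3$.

## 4. Estimation of the drift

The optimal drift depends on the unknown distributions $G_B$. For a fixed Lipschitz $w$ and $g(y)=y+w(y)$, Stein's identity gives
$$\mathbb E\big[(g(Y_j)-\theta_j)^2+g'(Y_j)^2\big]=\mathbb E\big[w(Y_j)^2+(w'(Y_j)+2)^2\big]-2.\tag{4.1}$$
The loss on the right does not involve $\theta$. Estimating the drift is therefore a least squares problem. We solve it sequentially, which keeps the flow triangular.

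Let $\Delta=L^{-2}$. For a square-summable sequence $\mathbf c\in[-31L,31L]^{\mathbb Z}$, let $w_{\mathbf c}$ be the piecewise linear function with knots $\Delta\mathbb Z$ and values $w_{\mathbf c}(k\Delta)=c_k$. Define
$$\lambda_j(\mathbf c)=w_{\mathbf c}(Y_j)^2+(w_{\mathbf c}'(Y_j)+2)^2 .$$
These losses are at most $H:=(31L)^2+(62L^3+2)^2$.

We run the online Newton method of Hazan, Agarwal and Kale (2007) separately on each block. Start from $\mathbf c=0$ and $A=I$. For the indices $j$ of the block in increasing order:

1. Set $w_j=w_{\mathbf c}$ and compute $Y_j'$ by (3.1).
2. Set $\mathbf g=\nabla\lambda_j(\mathbf c)$ and replace $A$ by $A+\mathbf g\mathbf g^\top/(2H)$.
3. Replace $\mathbf c$ by the minimizer over the box of $\mathbf c'\mapsto\langle\mathbf g,\mathbf c'\rangle+\frac12\|\mathbf c'-\mathbf c\|_A^2$.

Call the resulting amplifier $\widehat T$. It depends only on $d$, $h$ and the partition. Each observation involves two knots, so every update is a convex quadratic program in at most $2d$ variables.

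**Lemma 4.1.** *Suppose $h^2r(\theta)L^{11}\to0$ and $h^2v(\theta)$ is bounded. Then the cumulative risk of $\widehat T$ satisfies $h^2\mathcal R\le h^2v(\theta)+o_{\mathbb P}(1)$.*

## 5. Error bounds

### 5.1 Upper bound

Combining Theorem 3.1 with Lemma 4.1 gives a guarantee at each individual mean.

**Theorem 5.1.** *If $h^2r(\theta)L^{11}\to0$, then*
$$\mathrm{err}(\widehat T,\theta)\le\Gamma\big(h\sqrt{v(\theta)}\big)+o(1).$$

### 5.2 Lower bound

**Theorem 5.2.** *For every $\theta\in\mathbb R^d$, every partition and every Markov kernel $T$,*
$$\max_{\theta'\in\mathcal O(\theta)}\mathrm{err}(T,\theta')\ge\Gamma\big(h\sqrt{v(\theta)}\big)-CL^3\sqrt{h\,r(\theta)}.$$

The proof uses the statistic $\sum_j\psi(\theta_j,y_j)$. On the input it is approximately $N(0,v)$, and under the target law it is approximately $N(-hv/2,v)$. We use (2.3) to show that an amplifier that does not know the order of the coordinates cannot lower the statistic appreciably. The total variation distance between these two normal laws is $\Gamma(h\sqrt v)$.

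### 5.3 Exact error and instance optimality

Since $h^2rL^{11}\le(hrL^6)^2$, the two theorems give our main result.

**Corollary 5.3.** *Let $\Theta=\sqrt n\mathcal M$ be any set that is invariant under permutations within blocks. If $hL^6\sup_{\Theta}r(\theta)\to0$, then*
$$\varepsilon(\mathcal M;n,m)=2\Phi\Big(\frac{m}{4(n+m)}\sup_{\theta\in\Theta}\sqrt{v(\theta)}\Big)-1+o(1),$$
*and $\widehat T$ attains this value. In particular, whenever $hL^6r(\theta)\to0$,*
$$\mathrm{err}(\widehat T,\theta)\le\inf_T\max_{\theta'\in\mathcal O(\theta)}\mathrm{err}(T,\theta')+o(1).$$

With one block, $r(\theta)\le2\|\theta\|_\infty+2$. The corollary therefore covers every permutation-invariant subset of $[-R,R]^d$, for $R\ge1$, as soon as $hRL^6\to0$.

**Remark.** Apart from its logarithmic factor, the dispersion condition in Theorem 5.1 is necessary. Take one block, $h=d^{-1/2}$, and $\theta_j=jM+t_j$ with $t\in\{0,1\}^d$. For large $M$ we have $h^2r(\theta)=1$. Also $v(\theta)\to0$ as $M\to\infty$, as is seen from a piecewise linear denoiser equal to $\theta_j$ within $M/4$ of $\theta_j$. However, this family is a translate of $\{0,1\}^d$. By Theorem 5.2, every amplifier has error bounded away from zero for some $t$.

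## 6. Examples

### 6.1 Sparse means

**Corollary 6.1.** *Let $\mathcal M$ consist of all vectors in $\mathbb R^d$ with at most $k$ nonzero coordinates. Suppose $d\to\infty$, $k/d\to0$ and $k\ge(\log d)^7$. Then, uniformly in $n$ and $m$,*
$$\varepsilon(\mathcal M;n,m)=2\Phi\Big(\frac m{4n}\sqrt{2k\log(d/k)}\Big)-1+o(1).$$

The quantity $2k\log(d/k)$ is asymptotic to $n$ times the minimax squared-error risk based on $n$ observations (Donoho et al., 1992).

### 6.2 Sobolev ellipsoids and regression

Definition 1 and the reduction (2.1) apply without change to Gaussian sequences indexed by $\mathbb N$.

**Corollary 6.2.** *Fix $\beta,Q>0$ and let $\mathcal M=\{\mu:\sum_{j\ge1}j^{2\beta}\mu_j^2\le Q\}$. Put*
$$N=\Big(\frac{nQ(\beta+1)(2\beta+1)}{2\beta}\Big)^{1/(2\beta+1)},\qquad v_n=\frac{2\beta N}{\beta+1}.$$
*As $n\to\infty$, uniformly in $m$,*
$$\varepsilon(\mathcal M;n,m)=2\Phi\Big(\frac{m\sqrt{v_n}}{4n}\Big)-1+o(1).\tag{6.1}$$
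*When $m\asymp n/\sqrt{v_n}$, this error is attained by an amplifier that depends on neither $\beta$ nor $Q$.*

Thus the largest number of points that can be added at error $\epsilon\in(0,1)$ is asymptotic to
$$4\Phi^{-1}\Big(\frac{1+\epsilon}2\Big)\frac n{\sqrt{v_n}}.$$
By the theorem of Pinsker (1980), $v_n$ is asymptotic to $n$ times the minimax risk based on $n/2$ observations. Comparison with Corollary 6.1 shows that the minimax risk at sample size $n$ does not by itself determine the sharp constant.

The result also applies to labeled data. Consider independent pairs $(U_i,F(U_i)+\xi_i)$, where $U_i$ is uniform on $[0,1]$, $\xi_i$ is independent standard normal noise, and the trigonometric coefficients of $F$ lie in $\mathcal M$. On periodic Sobolev balls of smoothness $\beta>1/2$, the Le Cam distance between this experiment and the Gaussian sequence experiment tends to zero (Reiß, 2008). By the triangle inequality for deficiencies, (6.1) holds for this regression model as well.

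## 7. Related work

### 7.1 Sample amplification and additional observations

The closest works are Axelrod et al. (2020, 2024). The reduction by sufficiency in (2.1) is taken from the second, which also bounds the amplification error by an estimation risk. Corollary 6.1 supplies the sharp constant in their result for sparse means.

The deficiency between two sample sizes was studied earlier by Le Cam (1974), Helgeland (1982) and Mammen (1986), mainly in finite-dimensional models. Exact formulas for translation experiments go back to Torgersen (1972). Matsumoto (2011) treated smooth parametric families of fixed dimension. Low and Zhou (2007) used additional observations to compare density estimation with its Poissonized version.

More recently, Bansal, Caro and Mahajan (2026) proved amplification lower bounds for parities, and Feldman et al. (2026) applied amplification to probability estimation. We know of no earlier sharp constant for sparse or nonparametric families, and no earlier amplifier with the oracle property in Corollary 5.3.

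### 7.2 Flows and score estimation

Deterministic transport with a conditional expectation as drift underlies probability flows (Song et al., 2021) and stochastic interpolants (Albergo, Boffi and Vanden-Eijnden, 2025). Those flows are designed to reproduce a marginal distribution. An amplifier must reproduce the conditional distribution given an unobserved parameter, and this changes the optimal drift.

The loss (4.1) is a form of score matching (Hyvärinen, 2005), with a derivative penalty of the kind used by Kingma and LeCun (2010). Here the penalty and its weight are forced by the second-order Stein identity (Stein, 1981; Bellec and Zhang, 2021).

### 7.3 Compound decision theory

Competing with a permutation oracle is a classical goal in estimation (Robbins, 1951; Jiang and Zhang, 2009). The score bound in Lemma 2.1(iii) is from Jiang and Zhang (2009). Han and Niles-Weed (2024) compared permutation mixtures with their independent counterparts in $\chi^2$ divergence. We need a pointwise comparison, and obtain it from a bound for permanents of low nonnegative rank, of the type proved by Anari et al. (2021). The slowly growing blocks used for ellipsoids follow Cavalier and Tsybakov (2001).

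## 8. Conclusions and discussion

We have shown that a one-dimensional variational problem determines the amplification error for Gaussian means. A deterministic flow with a learned drift attains this error. Under our dispersion condition, neither randomization nor knowledge of the mean up to a permutation improves it asymptotically.

Two questions remain. First, up to logarithms, the upper bound requires $r(\theta)\ll h^{-2}$, whereas the lower bound for a single orbit requires $r(\theta)\ll h^{-1}$. We do not know whether the lower bound extends to the intermediate range. Second, our results do not settle the instance-optimality question of Axelrod et al. (2020) in its original discrete form. That case would call for a version of Lemma 2.1 for Poisson counts.

## References

Albergo, M. S., Boffi, N. M. and Vanden-Eijnden, E. (2025). Stochastic interpolants: a unifying framework for flows and diffusions. *J. Mach. Learn. Res.* 26.

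Anari, N., Charikar, M., Shiragur, K. and Sidford, A. (2021). The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. *COLT*.

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* 52.

Bansal, N., Caro, M. C. and Mahajan, G. (2026). Cloning is as hard as learning for stabilizer states. arXiv:2604.15269.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* 10.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B* 54.

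Feldman, V., Kale, S., Majid, M. and Talwar, K. (2026). Data-dependent probability estimation via sample amplification. arXiv:2611.28399.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. Preprint.

Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Mach. Learn.* 69.

Helgeland, J. (1982). Additional observations and statistical information in the case of 1-parameter exponential distributions. *Z. Wahrsch. Verw. Gebiete* 59.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

Kingma, D. P. and LeCun, Y. (2010). Regularized estimation of image statistics by score matching. *NeurIPS*.

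Le Cam, L. (1974). On the information contained in additional observations. *Ann. Statist.* 2.

Low, M. G. and Zhou, H. H. (2007). A complement to Le Cam's theorem. *Ann. Statist.* 35.

Mammen, E. (1986). The statistical information contained in additional observations. *Ann. Statist.* 14.

Matsumoto, K. (2011). An asymptotic theory of cloning of classical state families. arXiv:1107.1090.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* 36.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp.*

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S. and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.

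Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Torgersen, E. N. (1972). Comparison of translation experiments. *Ann. Math. Statist.* 43.

# Appendix

## A. Proofs

We use three facts repeatedly. First, for $Z\sim N(0,1)$ and a locally absolutely continuous $u$ with $u(Z),u'(Z)\in L^2$, Stein's identities state that
$$\mathbb E[Zu(Z)-u'(Z)]=0,\qquad \mathbb E[Zu(Z)-u'(Z)]^2=\mathbb Eu(Z)^2+\mathbb Eu'(Z)^2.\tag{A.1}$$
Second, since $e^{-L^2/2}=(h/d)^{50}$, every fixed polynomial $p$ satisfies
$$d\,\mathbb E\big[p(L,|Z|)\mathbf 1\{|Z|>L\}\big]\le C_ph^{10}.\tag{A.2}$$
Third, if $G=G_B$ and $j\in B$, then $\rho(\theta_j+z)\ge\varphi(z)/d$. Hence
$$\ell(\theta_j+z)^2\le2+\log d+z^2/2,\quad\text{and}\quad\ell(\theta_j+z)\le L\ \text{ for }|z|\le L+1.\tag{A.3}$$
In expressions involving coordinate $j$, the functions $\rho,\eta,f,\psi$ are those of the block containing $j$.

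### A.1 Proof of Lemma 2.1

We have
$$J_G(g)=\mathbb E(\eta(Y)-\vartheta)^2+\int[(g-\eta)^2+g'^2]\rho.\tag{A.4}$$
Apply the Riesz theorem in the Hilbert space $H^1(\rho)=\{g:\int(g^2+g'^2)\rho<\infty\}$. It gives a unique minimizer $f$, characterized by
$$\mathbb E[(f(Y)-\vartheta)g(Y)]+\mathbb E[f'(Y)g'(Y)]=0\quad\text{for all }g\in H^1(\rho).\tag{A.5}$$
This proves (i). Clipping $f$ to the convex hull of the support of $G$ does not increase $J_G$, so $f$ is bounded. Compactly supported test functions give $(\rho f')'=\rho(f-\eta)$. Thus $f$ is smooth and satisfies (2.2).

*Part (ii).* Put $q=\rho f'$. Its derivative $\rho(f-\eta)$ is integrable, so $q$ has limits at $\pm\infty$. They vanish because $\int q^2/\rho<\infty$. Since $|q'|$ is bounded by a multiple of $\rho$, the function $q$ has Gaussian tails.

Suppose that $q$ is negative somewhere. It then has a negative minimum at a point $y_0$, where $f(y_0)=\eta(y_0)$. Near $y_0$ we have $f'<0\le\eta'$. Hence $q'=\rho(f-\eta)<0$ immediately to the right of $y_0$, contradicting minimality. Therefore $f'\ge0$.

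Now take $g(y)=f(y)-y$ in (A.5). Since $g(Y)=(f(Y)-\vartheta)-Z$ and $\mathbb E[Z(f(Y)-\vartheta)]=\mathbb Ef'(Y)$, we obtain $V(G)=2\mathbb Ef'(Y)$.

*Part (iii).* We have $s(y)=-\mathbb E[Z\mid Y=y]$. By Jensen's inequality,
$$s(y)^2\le2\log\mathbb E[e^{Z^2/2}\mid Y=y]=2\log\frac1{\sqrt{2\pi}\rho(y)}\le2\ell(y)^2.$$
In particular $|\ell'|=|s|/(2\ell)\le1$. Fix $y$ and write $\ell_0=\ell(y)\ge1$. On $[y-1,y+1]$ we then have $\ell\le2\ell_0$ and $\rho\ge e^{-4\ell_0^2}$.

The function $w(t)=f(t)-t$ satisfies $(\rho w')'=\rho(w-2s)$. Multiply by $w^{p-1}$, for an even integer $p\ge2$, and integrate by parts. The boundary terms vanish by the Gaussian tails of $q$ and $\rho$. We get $\int w^p\rho\le2\int sw^{p-1}\rho$, and hence
$$\|w\|_{L^p(\rho)}\le2\|s\|_{L^p(\rho)}\le2\|Z\|_p\le2\sqrt p.$$
Since $w'\ge-1$, we have $|w|\ge|w(y)|-1$ on one of the intervals $[y-1,y]$ and $[y,y+1]$. Therefore $|w(y)|\le1+2\sqrt p\,e^{4\ell_0^2/p}$. Taking $p=2\lceil\ell_0^2\rceil$ gives $|w(y)|\le1+4e^2\ell_0\le31\ell_0$.

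It follows that $f$ increases by at most $C\ell_0$ on $[y,y+1/\ell_0]$. Thus $f'\le C\ell_0^2$ at some point of this interval. By (2.2), $|f''|\le C\ell_0(1+f')$ throughout the interval. Grönwall's inequality gives $f'(y)\le C\ell_0^2$.

*Part (iv).* By (2.2),
$$\partial_y\psi=f-t+(y-t)f'-f''=\eta-t+(y+s-t)f'=(1+f')(\eta-t).\qquad\square$$

### A.2 Proof of Lemma 2.2

For $G=N(0,\tau^2)$, Gaussian integration by parts shows that $f(y)=ay$, with $a=\tau^2/(2+\tau^2)$, satisfies (A.5). Its risk is $(1-a)^2\tau^2+2a^2=2\tau^2/(2+\tau^2)$.

For the second claim, write (A.4) as $J_G(g)=\int[(g-\eta)^2+g'^2+\eta']\rho$. Weak convergence implies that $\rho_k,\eta_k,\eta_k'$ converge locally uniformly to $\rho,\eta,\eta'$. Pass to a subsequence along which $V(G_k)$ tends to its lower limit, and choose $g_k$ with $J_{G_k}(g_k)\le V(G_k)+1/k$.

These functions are bounded in $H^1(-R,R)$ for every $R$. A further subsequence converges weakly in each of these spaces to a function $g$. Lower semicontinuity gives
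$$\liminf_kV(G_k)\ge\int_{-R}^R[(g-\eta)^2+g'^2+\eta']\rho.$$
As $R\to\infty$, the right side tends to $J_G(g)\ge V(G)$. $\square$

### A.3 Proof of Theorem 3.1

Put $\kappa=(1-h)^{-1/2}-1$, so that $\kappa\sim h/2$. Let $u_j(z)=f_j(\theta_j+z)-\theta_j$. Then
$$\frac{Y_j'-\theta_j}{\sqrt{1-h}}=Z_j+\kappa u_j(Z_j).$$
Eventually $\kappa|u_j'|\le1/2$. Given the earlier coordinates, the right side is then an increasing bi-Lipschitz function of $Z_j$. The whole map is a bijection of $\mathbb R^d$, and total variation is invariant under its inverse. Changing variables one coordinate at a time gives
$$\mathrm{err}(T,\theta)=\mathbb E(1-\Lambda)_+,\qquad\Lambda=\prod_j(1+\kappa u_j')\exp\big(-\kappa Z_ju_j-\kappa^2u_j^2/2\big),$$
where $u_j$ and $u_j'$ are evaluated at $Z_j$.

Write $D_j=Z_ju_j-u_j'$ and $E_j=u_j^2+u_j'^2$. Taylor expansion yields
$$\log\Lambda=-\kappa\sum_jD_j-\frac{\kappa^2}2\big(1+O(hL^3)\big)\sum_jE_j.\tag{A.6}$$
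By (A.1), the $D_j$ are martingale differences with conditional variances $R_j$. The conditional mean of $E_j$ is also $R_j$.

Let $\omega^2=\kappa^2x^2/h^2$, which tends to $x^2/4$. Let $\nu\in\{0,\dots,d\}$ be the largest index with $\kappa^2\sum_{j\le\nu}R_j\le\omega^2$. The event $\{j\le\nu\}$ depends only on $Z_1,\dots,Z_{j-1}$, and $\mathbb P(\nu=d)\to1$. Define
$$M=-\kappa\sum_{j\le\nu}D_j,\qquad W=\kappa^2\sum_{j\le\nu}R_j.$$
When $|Z_j|\le L$, we have $|D_j|\le CL^4$ and $E_j\le CL^6$. By (A.2) and $hL^4\to0$, the increments of $M$ satisfy the Lindeberg condition. Similarly,
$$\mathbb E\Big(\kappa^2\sum_{j\le\nu}E_j-W\Big)^2\le C\kappa^2L^6\omega^2+Ch^{10}\to0.$$
Thus (A.6) gives $\log\Lambda=M-W/2+o_{\mathbb P}(1)$.

We use the martingale central limit theorem in the following form: an array that satisfies the Lindeberg condition, and whose total conditional variance converges in probability to a constant, is asymptotically centered normal with that variance (Hall and Heyde, 1980, Chapter 3).

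Let $\zeta$ be an independent standard normal variable, and set $\widetilde M=M+\sqrt{\omega^2-W}\,\zeta$. Split $\zeta$ into a growing number of independent, identically distributed Gaussian increments. The total conditional variance of $\widetilde M$ is $\omega^2$, so $\widetilde M$ converges in law to $N(0,x^2/4)$. Jensen's inequality in $\zeta$ gives
$$\mathbb E(1-e^{M-W/2})_+\le\mathbb E(1-e^{\widetilde M-\omega^2/2})_+\longrightarrow\mathbb E(1-e^{x\zeta/2-x^2/8})_+=\Gamma(x).$$
The function $t\mapsto(1-e^t)_+$ is bounded and Lipschitz, so the first claim follows.

For the second claim, define $\nu$ using $x+1$ in place of $x$. Then $W\to x^2/4$ in probability, and the central limit theorem applies to $M$ itself. $\square$

### A.4 Proof of Lemma 4.1

*Approximation error.* Fix a block $B$. Set $c_k^*=f(k\Delta)-k\Delta$ at the knots within $L+1$ of some $\theta_j$, $j\in B$, and set $c_k^*=0$ elsewhere. There are at most $Cr_BL^3$ such knots. By Lemma 2.1(iii) and (A.3), $|c_k^*|\le31L$. Let $f^*(y)=y+w_{\mathbf c^*}(y)$.

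Consider a grid interval $I$ that meets $\bigcup_{j\in B}[\theta_j-L,\theta_j+L]$. On $I$, the function $f^*$ interpolates $f$ linearly, so
$$\int_I\big[(f^*-f)^2+(f^{*\prime}-f')^2\big]\le2\Delta^2\int_If''^2.$$
Since $|s|\le\sqrt2L$ on $I$, the density $\rho$ varies there by a bounded factor. Also, (2.2) gives $f''^2\le2(f-\eta)^2+4L^2f'^2$ on $I$. By (A.4), these intervals contribute at most $C\Delta^2L^2V(G_B)$ to the integral in Lemma 2.1(i). The rest of the line is controlled by (A.2) and (A.3).

Let $R_j^*$ be the risk (4.1) of $f^*$ at coordinate $j$. Summing over blocks gives
$$\mathcal R^*:=\sum_jR_j^*\le(1+CL^{-2})v(\theta)+Ch^{10}.\tag{A.7}$$

*Regret.* Number the steps within a block consecutively. Let $\mathbf c_j$ be the vector used at step $j$, let $\mathbf g_j$ be the gradient, and let $A_j$ be the updated matrix. Put $\xi_j=\lambda_j(\mathbf c_j)-\lambda_j(\mathbf c^*)$.

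The loss has the form $\lambda_j=\|e_j\|^2$ for an affine map $e_j$ into $\mathbb R^2$. Therefore
$$\xi_j=\langle\mathbf g_j,\mathbf c_j-\mathbf c^*\rangle-\|e_j(\mathbf c_j)-e_j(\mathbf c^*)\|^2\le\langle\mathbf g_j,\mathbf c_j-\mathbf c^*\rangle-\frac{\langle\mathbf g_j,\mathbf c_j-\mathbf c^*\rangle^2}{4H}.$$
The optimality condition for the update gives
$$2\langle\mathbf g_j,\mathbf c_j-\mathbf c^*\rangle\le\|\mathbf c_j-\mathbf c^*\|_{A_j}^2-\|\mathbf c_{j+1}-\mathbf c^*\|_{A_j}^2+\|\mathbf g_j\|_{A_j^{-1}}^2.$$
We also have $\|\mathbf g_j\|^2_{A_j^{-1}}\le2H\log(\det A_j/\det A_{j-1})$. Since $A_j-A_{j-1}=\mathbf g_j\mathbf g_j^\top/(2H)$, the sum telescopes to
$$\sum_{j\in B}\xi_j\le\tfrac12\|\mathbf c^*\|^2+H\log\det A_{|B|}.$$
If $\|Z\|_\infty\le L$, the gradients involve at most $Cr_BL^3$ knots. The eigenvalues of $A_{|B|}$ are at most $1+CdL^4$, and $H\le CL^6$. On this event, summing over all blocks gives
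$$\sum_j\xi_j\le Cr(\theta)L^{11}.\tag{A.8}$$
On its complement the sum is at most $dH$. By (A.2), the bound (A.8) also holds in expectation.

*Stochastic error.* By (4.1), the conditional mean of $\xi_j$ is $R_j-R_j^*$. Hence $\mathbb E\mathcal R\le\mathcal R^*+Cr(\theta)L^{11}$. Moreover,
$$\xi_j^2\le4H\big[(f_j-f^*)^2+(f_j'-f^{*\prime})^2\big](Y_j),$$
whose conditional mean is at most $8H(R_j+R_j^*)$. Thus $h^2(\mathcal R-\mathcal R^*-\sum_j\xi_j)$ is a centered martingale sum with variance at most
$$Ch^4L^6\big(\mathcal R^*+r(\theta)L^{11}\big)=O(h^2L^6)\to0.$$
Combine this with (A.7) and (A.8), noting that $L\to\infty$. $\square$

### A.5 Proof of Theorem 5.1

It suffices to consider subsequences along which $h\sqrt{v(\theta)}\to x\in[0,\infty]$. If $x=\infty$, the claim is trivial.

Otherwise, Lemma 4.1 gives $\mathbb P(h^2\mathcal R\le x'^2)\to1$ for every $x'>x$. The drifts satisfy $|w_j|\le31L$ and $|w_j'|\le62L^3$, and the hypothesis implies $hL^4\to0$. Apply Theorem 3.1 and let $x'\downarrow x$. $\square$

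### A.6 Proof of Theorem 5.2

Write $v=v(\theta)$, $r=r(\theta)$, $x=h\sqrt v$ and $\alpha=L^3\sqrt{hr}$. We may assume that $\alpha\le1$ and $x\ge\alpha$, since the bound is otherwise trivial. Then
$$v\ge1,\qquad rL^6/\sqrt v\le\alpha,\qquad hL^6\le\alpha.\tag{A.9}$$

Let $\sigma$ be a uniformly random permutation within blocks, and let $\theta^\sigma$ be the permuted vector. Define
$$S_\sigma(y)=\sum_j\psi(\theta_j^\sigma,y_j),\qquad \mathcal A_\sigma=\big\{y:\|y-\theta^\sigma\|_\infty\le L,\ S_\sigma(y)\le-hv/4\big\}.$$
We compare the probabilities of $\mathcal A_\sigma$ under the target law and under the output law.

*Step 1: the input.* Put $\psi_j(z)=\psi(\theta_j,\theta_j+z)$ and $S^{(a)}=\sum_j\psi_j(aZ_j)$. For every $\sigma$, the variable $S_\sigma(\theta^\sigma+aZ)$ has the law of $S^{(a)}$.

By (A.1), $S^{(1)}$ is a sum of independent centered variables with total variance $v$. Lemma 2.1(iii) and (A.3) give $|\psi_j(z)|\le C(L^2+z^2)$. By (A.2), the third absolute moments sum to at most $CL^2v$. The Berry–Esseen theorem gives
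$$\sup_t\big|\mathbb P(S^{(1)}\le t\sqrt v)-\Phi(t)\big|\le CL^2/\sqrt v\le C\alpha.\tag{A.10}$$

*Step 2: the target.* Let $a=\sqrt{1-h}$. Stein's identity gives
$$\mathbb ES^{(a)}=-h\sum_j\mathbb Ef'(\theta_j+aZ_j).$$
The density of $aZ_j$ is at least $(1-hz^2)\varphi(z)$. Using $f'\ge0$, Lemma 2.1(ii) and (A.2), we obtain
$$\mathbb ES^{(a)}\le-(1-hL^2)hv/2+Ch^{10}.$$

For $b\in[a,1]$, the density of $bZ_j$ is at most $\sqrt2\varphi$. Write $\psi_j(Z_j)-\psi_j(aZ_j)=\int_a^1Z_j\psi_j'(bZ_j)\,db$. The Cauchy–Schwarz inequality then gives
$$\mathrm{Var}(S^{(a)}-S^{(1)})\le Ch^2\sum_j\mathbb E[Z_j^2\psi_j'(Z_j)^2]\le Ch^2L^6v.$$
The last inequality uses (2.3), Lemma 2.1(iii), (A.2), and $\sum_j\mathbb E(\eta(\theta_j+Z_j)-\theta_j)^2\le v$.

By Chebyshev's inequality, $S^{(a)}\le S^{(1)}+\mathbb ES^{(a)}+\alpha\sqrt v$ except with probability $Ch$. Together with (A.2), (A.9) and (A.10), this gives, for every $\sigma$,
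$$\mathbb P(\theta^\sigma+aZ\in\mathcal A_\sigma)\ge\Phi\big((1-2hL^2)x/4\big)-C\alpha\ge\Phi(x/4)-C\alpha.\tag{A.11}$$
Here we used $\sup_t|\Phi((1-\delta)t)-\Phi(t)|\le C\delta$ for $0\le\delta\le1/2$.

*Step 3: comparison with a likelihood ratio.* Choose $K=CL^2$ so that $1+f'\le K$ within distance $L$ of every atom of $G_B$, in every block. For $y,y'\in\mathbb R$, define
$$\chi(y,y')=y+\frac1K\int_y^{y'}\min\{1+f'(z),K\}\,dz.$$
Because $f'\ge0$, this point lies between $y$ and $y'$. Let $\iota(t,y)=\log(\varphi(y-t)/\rho(y))$, so that $\partial_y\iota(t,y)=t-\eta(y)$.

Suppose that $t$ is an atom and $y,y'\in[t-L,t+L]$. Then
$$\begin{aligned}\iota(t,\chi(y,y'))-\iota(t,y)&=\frac1K\int_y^{y'}\big(t-\eta(\chi(y,z))\big)(1+f'(z))\,dz\\&\ge\frac1K\int_y^{y'}(t-\eta(z))(1+f'(z))\,dz=\frac{\psi(t,y)-\psi(t,y')}K.\end{aligned}\tag{A.12}$$
The inequality holds for either order of $y$ and $y'$, because $\eta$ is nondecreasing and $\chi(y,z)$ lies between $y$ and $z$. The last equality is (2.3).

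*Step 4: the output.* Let $Y=\theta^\sigma+Z$ and $Y'\sim T(Y,\cdot)$. Set $\widetilde Y_j=\chi(Y_j,Y_j')$. This is a function of $(Y,Y')$ that does not involve $\sigma$.

Let $\mathcal E$ be the event that both $Y$ and $Y'$ are within $L$ of $\theta^\sigma$ in every coordinate. Put $\varphi_L=\varphi\mathbf 1_{[-L,L]}$. By (A.12),
$$\mathbf 1_{\mathcal E}\,e^{(S_\sigma(Y)-S_\sigma(Y'))/K}\le\prod_j\frac{\varphi_L(\widetilde Y_j-\theta_j^\sigma)}{\rho(\widetilde Y_j)}\ \prod_j\frac{\rho(Y_j)}{\varphi(Y_j-\theta_j^\sigma)}.$$
The second product changes the conditional density of $Y$ given $\sigma$ into $\prod_j\rho(y_j)$. The expectation of the right side therefore equals
$$\int\prod_j\rho(y_j)\,dy\int T(y,dy')\ \mathbb E_\sigma\prod_j\frac{\varphi_L(\widetilde y_j-\theta_j^\sigma)}{\rho(\widetilde y_j)}.$$
By Lemma B.2, applied to each block, this is at most $e^{CrL^4}$. Markov's inequality now shows that, for a sufficiently large absolute constant $C_1$,
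$$\mathbb P\big(\mathcal E,\ S_\sigma(Y')\le S_\sigma(Y)-C_1rL^6\big)\le h.$$
If $Y'\in\mathcal A_\sigma$ and $\|Z\|_\infty\le L$, then $\mathcal E$ occurs. By (A.2), (A.9) and (A.10),
$$\mathbb P(Y'\in\mathcal A_\sigma)\le\mathbb P\big(S^{(1)}\le-hv/4+C_1rL^6\big)+Ch\le\Phi(-x/4)+C\alpha.\tag{A.13}$$
Subtracting (A.13) from (A.11) gives $\mathbb E_\sigma\,\mathrm{err}(T,\theta^\sigma)\ge\Gamma(x)-C\alpha$. $\square$

### A.7 Proof of Corollary 6.1

Put $\lambda=\sqrt{2\log(d/k)}$. By monotonicity in $h$, it suffices to treat sequences with $h\lambda\sqrt k\to x\in(0,\infty)$. Then $h\sim m/n$, $L^2\asymp\log d$ and $hL^6\to0$.

For the upper bound, use soft thresholding, $f_j(y)=\mathrm{sign}(y)(|y|-\lambda)_+$. Its drift is bounded by $\lambda$ and is 1-Lipschitz. A nonzero coordinate has $R_j\le\lambda^2+2$. A zero coordinate has $R_j\le Ce^{-\lambda^2/2}=Ck/d$. Thus $\mathcal R\le k(\lambda^2+C)$, and Theorem 3.1 gives error at most $\Gamma(x)+o(1)$.

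For the lower bound, use one block and fix $\delta\in(0,1)$. Let $\theta$ have $k$ coordinates equal to $b=(1-\delta)\lambda$, with the others zero. At $Y=b+Z$, the posterior odds of $b$ against $0$ are
$$\frac k{d-k}\,e^{b^2/2+bZ},$$
which tend to zero in probability. Since $V$ dominates the ordinary Bayes risk, $v(\theta)\ge(1-o(1))kb^2$. Also $r(\theta)\le2$. Apply Theorem 5.2 and let $\delta\downarrow0$. $\square$

### A.8 Proof of Corollary 6.2

Again it suffices to treat $h\sqrt{v_n}\to x\in(0,\infty)$. Then $h^2\asymp n^{-1/(2\beta+1)}$.

*Upper bound.* Multiply the coordinates $j>n$ by $\sqrt{1-h}$. Their error is at most
$$Ch\Big(\sum_{j>n}\theta_j^2\Big)^{1/2}\le Chn^{(1-2\beta)/2}\to0.$$
Apply $\widehat T$ to the first $n$ coordinates. As blocks, take the nonempty sets of indices in the intervals $[(1+\gamma)^i,(1+\gamma)^{i+1})$, where $\gamma=1/\log n$. There are $O(\log^2n)$ blocks.

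A block $B$ with first index $j_0$ has at most $j_0$ elements, and $\sum_{j\in B}\theta_j^2\le nQj_0^{-2\beta}$. Since $r_B\le C+C(\sum_{j\in B}\theta_j^2)^{1/3}$, we have
$$r_B\le C\min\big\{j_0,\ 1+(nj_0^{-2\beta})^{1/3}\big\}\le Cn^{1/(2\beta+3)}.$$
Thus $h^2r(\theta)L^{11}\to0$, uniformly over the ellipsoid.

To bound $v(\theta)$, use $g(y)=ay$ on this block, with $a=(1-(j_0/N)^\beta)_+$. Its total risk is $\sum_{j\in B}[(1-a)^2\theta_j^2+2a^2]$. Since $j/(1+\gamma)\le j_0\le j$ for $j\in B$,
$$v(\theta)\le nQN^{-2\beta}+2(1+\gamma)N\int_0^1(1-t^\beta)^2dt=(1+o(1))v_n.$$
Theorem 5.1 gives the upper bound. The construction uses neither $\beta$ nor $Q$.

*Lower bound.* Let $\tau^2(t)=2(t^{-\beta}-1)$ for $0<t\le1$. Direct integration gives
$$N^{2\beta+1}\int_0^1t^{2\beta}\tau^2(t)\,dt=nQ,\qquad N\int_0^1\frac{2\tau^2(t)}{2+\tau^2(t)}\,dt=v_n.\tag{A.14}$$
Fix $\delta\in(0,1)$ and an integer $q$. For $i\le q$, let $B_i=\{j:(i-1)N/q<j\le iN/q\}$. Fill $B_i$ with the quantiles of orders $l/(|B_i|+1)$, $1\le l\le|B_i|$, of the centered normal law with variance $(1-\delta)\tau^2(i/q)$. Set all other coordinates to zero. They can be simulated by an amplifier, so we may discard them.

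The empirical distributions converge weakly to these normal laws, and their second moments converge. By the first identity in (A.14), the whole orbit lies in $\sqrt n\mathcal M$ for large $q$ and then large $n$. For fixed $q$, we have $r(\theta)=O(\sqrt{\log n})$. Lemma 2.2 gives
$$\liminf_n\frac{v(\theta)}N\ge\frac{1-\delta}q\sum_{i=1}^q\frac{2\tau^2(i/q)}{2+\tau^2(i/q)}.$$
Apply Theorem 5.2. Then let $q\to\infty$ and $\delta\downarrow0$, using the second identity in (A.14). $\square$

## B. Supporting lemmas

The first lemma is a version of the low-rank permanent bound of Anari et al. (2021). We include a proof.

**Lemma B.1.** *Let $M_{ij}=\sum_{c\in\mathcal C}U_{ic}W_{cj}$ for $1\le i,j\le b$, where $\mathcal C$ is finite and all entries of $U$ and $W$ are positive. For a uniform permutation $\sigma$ of $\{1,\dots,b\}$,*
$$\mathbb E_\sigma\prod_jM_{\sigma(j)j}\le(b+1)^{|\mathcal C|}\prod_j\Big(\frac1b\sum_iM_{ij}\Big).$$

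*Proof.* Put $\bar U_c=b^{-1}\sum_iU_{ic}$. Fix $(c_1,\dots,c_b)\in\mathcal C^b$, and let $n_c$ count the occurrences of $c$. Then $\mathbb E_\sigma\prod_jU_{\sigma(j)c_j}$ equals $\prod_cn_c!/b!$ times the coefficient of $\prod_cz_c^{n_c}$ in the polynomial $\prod_i\sum_cU_{ic}z_c$.

This polynomial has nonnegative coefficients. By the arithmetic–geometric mean inequality, it is at most $(\sum_c\bar U_cz_c)^b$ for $z\ge0$. Evaluate it at $z_c=n_c/(b\bar U_c)$, with the convention $0^0=1$. We obtain
$$\mathbb E_\sigma\prod_jU_{\sigma(j)c_j}\le\Big[\frac{b!}{\prod_cn_c!}\prod_c\Big(\frac{n_c}b\Big)^{n_c}\Big]^{-1}\prod_j\bar U_{c_j}.$$
The bracket is the probability of a mode of a multinomial distribution with at most $(b+1)^{|\mathcal C|}$ outcomes. It is therefore at least $(b+1)^{-|\mathcal C|}$. Multiply by $\prod_jW_{c_jj}$ and sum over $(c_1,\dots,c_b)$. $\square$

**Lemma B.2.** *For a block $B$, a uniform permutation $\sigma$ of $B$, and every $y\in\mathbb R^B$,*
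$$\mathbb E_\sigma\prod_{j\in B}\frac{\varphi_L(y_j-\theta_{\sigma(j)})}{\rho(y_j)}\le e^{Cr_BL^4}.$$

*Proof.* Let $\mathcal C$ consist of the points of $L^{-1}\mathbb Z$ within $2L$ of some $\theta_i$, $i\in B$. Then $|\mathcal C|\le Cr_BL^2$. With $g$ the density of $N(0,1/2)$, define
$$M(t,y)=\frac1L\sum_{c\in\mathcal C}g(c-t)g(y-c)=\varphi(y-t)\cdot\frac1L\sum_{c\in\mathcal C}p_{t,y}(c),$$
where $p_{t,y}$ is the density of $N((t+y)/2,1/4)$.

By Poisson summation, $L^{-1}\sum_{c\in L^{-1}\mathbb Z}p_{t,y}(c)$ differs from 1 by at most $3e^{-\pi^2L^2/2}\le1/(4d)$. Suppose that $t$ is an atom of $G_B$ and $|y-t|\le L$. Then the grid points outside $\mathcal C$ are at distance at least $3L/2$ from $(t+y)/2$. They contribute at most $2e^{-2L^2}\le1/(4d)$. Consequently, for every atom $t$ and every $y$,
$$\varphi_L(y-t)\le(1+1/d)M(t,y),\qquad M(t,y)\le(1+1/d)\varphi(y-t).$$
Apply Lemma B.1 to $M_{ij}=M(\theta_i,y_j)$. The expectation in the statement is at most $e^2(d+1)^{|\mathcal C|}\le e^{Cr_BL^4}$. $\square$
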